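\documentclass{article}
\usepackage[numbers,compress]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{assumption}{A\!\!}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}

\title{Linear Convergence of Double Averaging Primal-Dual Optimization\\ via a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-agent policy evaluation, networked agents with private rewards must agree on the value function of a policy. Wai, Yang, Wang and Hong (2018) proved that their double averaging primal-dual method solves this problem at a geometric rate. Their proof diagonalizes the primal-dual matrix, derives three coupled inequalities with delays, and bounds the spectral radius of the resulting system. We give a short, self-contained proof that needs none of these steps. It eliminates the gradient trackers, treats old samples and disagreement between agents as a single error, and concludes by one induction. The assumptions and the ratio of the step sizes are unchanged, and the rate is better. With $M$ samples, $N$ agents and a spectral gap of order $1/N$, the contraction factor improves from $1-\Omega(1/\max\{MN^2,M^3\})$ to $1-\Omega(1/\max\{N^2,M\})$.
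\end{abstract}

\section{Introduction}
In collaborative multi-agent reinforcement learning, a group of agents observes a common trajectory, while each agent sees only its own rewards and talks only to its neighbors. With linear function approximation, evaluating a policy becomes a decentralized finite-sum saddle-point problem, which need not be strongly convex in the primal variable. For this problem, Wai, Yang, Wang and Hong \cite{wai} introduced the {\sf PD-DistIAG} method, which averages gradients both over agents and over samples. Their main theorem states that it converges linearly in the worst case.

In this paper we give a simpler proof of that theorem. We follow one reference point, formed by the average primal iterate and the dual iterates. Every gradient that the agents hold in memory was evaluated close to this point, whichever agent computed it and whenever it did so. The reference point therefore takes a batch gradient step with a small relative error. In a suitable explicit norm the batch step is a contraction, and it absorbs the error.

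\textbf{Related Work}~~The only earlier proof of the theorem known to us is the original one \cite{wai}. It imports from Du et al.~\cite{du} a diagonalization of the primal-dual matrix, with bounds on the eigenvalues and the eigenvector matrix. In the manner of \cite{quli}, it then bounds the optimality, consensus and tracking errors in terms of one another. It finishes with a Perron--Frobenius lemma for delayed vector inequalities and an estimate of the largest root of a cubic. The later linear convergence results of \cite{cassano,sha} for decentralized policy evaluation concern different algorithms.

Our argument uses several known ideas. Measuring the dual variable from its best response is the device of Du and Hu \cite{duhu}. On consensual points, our squared norm is a multiple of the potential of Yang, Kiyavash and He \cite{ykh} with equal weights; see also \cite{qupd} for non-diagonal quadratic potentials in primal-dual dynamics. Koloskova, Lin and Stich \cite{kls} unroll gradient tracking into powers of the mixing matrix. Comparing all sequences with one geometric envelope is the principle of the small gain analysis of Nedi\'c, Olshevsky and Shi \cite{nos}. Old gradients are treated as perturbations of a current gradient in \cite{gop,mania}. For centralized minimization, a linear dependence on the delay is known \cite{vgo}, and a short analysis of incremental aggregated gradient methods appears in \cite{zhm}. We invoke no result from these works.

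\textbf{Contribution}~~(i) We write the primal and dual updates as one recursion and solve it, so that no tracking error has to be estimated. (ii) We give one inner product in which averaging is an orthogonal projection and the batch gradient is strongly monotone on consensual points. This replaces the diagonalization by a difference of two squares. (iii) We bound delay and disagreement together, which replaces the coupled system and its spectral analysis by one induction. The resulting step size and rate are explicit for all $N$ and $M$.

\textbf{Organization}~~\S\ref{sec:pf} recalls the problem. \S\ref{sec:alg} recalls the method, solves its recursion and states the theorem. Appendix~\ref{app} completes the proof.

\textbf{Notation}~~We write $\|\cdot\|$ for Euclidean and spectral norms, $\|x\|_B^2=x^\top Bx$, and $P=N^{-1}\mathbf 1\mathbf 1^\top$. A bar denotes an average over the agents, as in $\bar\theta=N^{-1}\sum_i\theta_i$. We set $0^0=1$.

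\section{Problem Formulation}\label{sec:pf}
\textbf{Policy Evaluation}~~The $N$ agents observe the feature vectors $\phi_1,\dots,\phi_{M+1}\in\RR^d$ of a trajectory, and agent $i$ receives the reward $r_{p,i}$ at step $p$. For a discount factor $\gamma_0\in(0,1)$, put
\[
A_p=\phi_p(\phi_p-\gamma_0\phi_{p+1})^\top,\qquad C_p=\phi_p\phi_p^\top,\qquad b_{p,i}=r_{p,i}\phi_p .
\]
Let $A$, $C$, $b_i$ be the averages of these quantities over $p=1,\dots,M$; they carry hats in \cite{wai}. The goal is to minimize the regularized empirical projected Bellman error $\frac12\|A\theta-\bar b\|_{C^{-1}}^2+\frac\rho2\|\theta\|^2$, where $\rho\ge0$. Its Hessian is
\[
H=\rho I+A^\top C^{-1}A .
\]

\textbf{Primal-dual Formulation}~~The method of \cite{wai} works on the equivalent problem
\begin{equation}\label{eq:problem}
\min_{\theta}\max_{w_1,\dots,w_N}\frac1{NM}\sum_{i=1}^N\sum_{p=1}^MJ_{i,p}(\theta,w_i),\qquad
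J_{i,p}(\theta,w)=w^\top A_p\theta-b_{p,i}^\top w-\frac12w^\top C_pw+\frac\rho2\|\theta\|^2 .
\end{equation}
Its saddle points are the solutions of
\begin{equation}\label{eq:opt}
\rho\theta^\star+A^\top\bar w^\star=0,\qquad A\theta^\star-Cw_i^\star=b_i\quad(i=1,\dots,N).
\end{equation}
If $A$ and $C$ are invertible, then $C$ and $H$ are positive definite. Eliminating $w_i^\star$ gives $H\theta^\star=A^\top C^{-1}\bar b$, so there is exactly one saddle point.

\section{Primal-dual Distributed Incremental Aggregated Gradient Method}\label{sec:alg}
The agents communicate through a doubly stochastic matrix $W$ with $\lambda:=\|W-P\|<1$. At iteration $t\ge1$ they all use the same sample $p_t$. Let $\tau_p^t$ be the last iteration up to and including $t$ at which sample $p$ was used, with $\tau_p^t=0$ if there is none. From arbitrary $\theta_i^1,w_i^1$ and from $s_i^0=d_i^0=0$, the {\sf PD-DistIAG} method with step sizes $\gamma_1=\gamma$ and $\gamma_2=\beta\gamma$ computes
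\begin{equation}\label{eq:alg}
\begin{aligned}
s_i^t&=\textstyle\sum_jW_{ij}s_j^{t-1}+\frac1M\big[\nabla_\theta J_{i,p_t}(\theta_i^t,w_i^t)-\nabla_\theta J_{i,p_t}(\theta_i^{\tau},w_i^{\tau})\big],\\
d_i^t&=\textstyle d_i^{t-1}+\frac1M\big[\nabla_wJ_{i,p_t}(\theta_i^t,w_i^t)-\nabla_wJ_{i,p_t}(\theta_i^{\tau},w_i^{\tau})\big],\\
\theta_i^{t+1}&=\textstyle\sum_jW_{ij}\theta_j^t-\gamma s_i^t,\qquad w_i^{t+1}=w_i^t+\beta\gamma d_i^t .
\end{aligned}
\end{equation}
Here $\tau=\tau_{p_t}^{t-1}$, and the subtracted gradients are taken to be zero when $\tau=0$.

\textbf{Eliminating the Trackers}~~Stack all variables as $z=(\theta_i,w_i)_{i=1}^N$, and define
\[
\cW z=\Big(\sum_jW_{ij}\theta_j,\;w_i\Big)_i,\qquad
\Pi z=(\bar\theta,\;w_i)_i,\qquad
F_p(z)=\big(\nabla_\theta J_{i,p}(\theta_i,w_i),\;-\beta\nabla_wJ_{i,p}(\theta_i,w_i)\big)_i .
\]
We call $z$ \emph{consensual} if $\Pi z=z$. The map $F_p$ is affine, and its linear part acts on each agent's block by
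\[
G_p=\begin{pmatrix}\rho I&A_p^\top\\-\beta A_p&\beta C_p\end{pmatrix}.
\]
The reference point and the average of the stored gradients are
\[
v^t=\Pi z^t,\qquad g^t=\frac1M\sum_{p\,:\,\tau_p^t\ge1}F_p(z^{\tau_p^t}),\qquad g^0=0 .
\]

\begin{Lemma}\label{lem:solve}
For every $t\ge1$,
\begin{align}
v^{t+1}&=v^t-\gamma\,\Pi g^t,\label{eq:mean}\\
z^t-v^t&=(\cW^{t-1}-\Pi)z^1-\gamma\sum_{k=1}^{t-1}k\,(\cW^{k-1}-\Pi)(g^{t-k}-g^{t-k-1}).\label{eq:dev}
\end{align}
\end{Lemma}

\textbf{Proof.} Only the term $p=p_t$ changes between $g^{t-1}$ and $g^t$. Hence, with $y^t=(s_i^t,-\beta d_i^t)_i$, the updates \eqref{eq:alg} read
\[
y^t=\cW y^{t-1}+g^t-g^{t-1},\qquad z^{t+1}=\cW z^t-\gamma y^t,\qquad y^0=0 .
\]
Since $\Pi\cW=\Pi$, the first recursion telescopes to $\Pi y^t=\Pi g^t$, and the second then gives \eqref{eq:mean}. Next, substituting $y^l=\sum_{j=1}^l\cW^{l-j}(g^j-g^{j-1})$ into $z^t=\cW^{t-1}z^1-\gamma\sum_{l=1}^{t-1}\cW^{t-1-l}y^l$ yields
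\[
z^t=\cW^{t-1}z^1-\gamma\sum_{j=1}^{t-1}(t-j)\,\cW^{t-1-j}(g^j-g^{j-1}).
\]
Apply $I-\Pi$ and put $k=t-j$ to obtain \eqref{eq:dev}. \hfill\textbf{Q.E.D.}

\subsection{Convergence Analysis}
We make the two assumptions of \cite{wai}.

\begin{assumption}\label{a:delay}
For all $p$ and all $t\ge1$, we have $t-\tau_p^t\le M$.
\end{assumption}

\begin{assumption}\label{a:rank}
The matrices $A$ and $C$ are invertible.
\end{assumption}

We also keep their step size ratio $\beta=8\lambda_{\max}(H)/\lambda_{\min}(C)$. With $S=\operatorname{diag}(H^{1/2},C^{1/2})$, define
\[
\mu=\lambda_{\min}(H),\qquad L=4\max_p\|SG_pS^{-1}\|,\qquad K=M+\frac8{(1-\lambda)^2}.
\]
The numbers $1/\mu$ and $L$ are bounded in terms of $\rho$, $\|A^{-1}\|$, $\|C^{-1}\|$, $\max_p\|A_p\|$ and $\max_p\|C_p\|$ alone. As in \cite{wai}, such quantities count as constants when $N$ and $M$ grow.

\begin{Theorem}\label{thm}
Assume A\ref{a:delay} and A\ref{a:rank}, and let
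\[
0<\gamma\le\frac{\mu}{32KL^2},\qquad \sigma=1-\frac{\gamma\mu}4 .
\]
Then $0<\sigma<1$, and from every initial point the iterates \eqref{eq:alg} satisfy
\[
\|\bar\theta^t-\theta^\star\|^2+\frac1{\beta N}\sum_{i=1}^N\|w_i^t-w_i^\star\|^2=\cO(\sigma^{2t}),\qquad
\frac1N\sum_{i=1}^N\|\theta_i^t-\bar\theta^t\|=\cO(\sigma^t)
\]
as $t\to\infty$. In particular, if $\lambda=1-c/N$ for a constant $c>0$, then $K=M+8N^2/c^2$, so one may take $\gamma=\Theta(1/\max\{N^2,M\})$ and obtain $\sigma=1-\Theta(1/\max\{N^2,M\})$.
\end{Theorem}

This contains both parts of \cite[Theorem~1]{wai}. The first part is linear convergence for all sufficiently small $\gamma$. The second concerns geometric graphs, meaning $\lambda=1-c/N$, and says that a step size of order $1/\max\{N^2,M^2\}$ gives $1-\sigma$ of order $1/\max\{MN^2,M^3\}$. Theorem~\ref{thm} admits such a step size too, and for it gives $1-\sigma$ of order $1/\max\{N^2,M^2\}$, which is $M$ times larger.

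\textbf{Proof Sketch}~~Suppose that, up to time $t$, the reference point and the stored average have approached their optimal values like $R\sigma^t$. By Lemma~\ref{lem:solve}, each point at which a stored gradient was evaluated then lies within $\cO(\gamma KR\sigma^t)$ of $v^t$, apart from a term due to the initialization. If $\gamma K$ is small, the resulting error in the step \eqref{eq:mean} costs only half of the contraction of an exact step. The same bounds therefore hold at time $t+1$. Appendix~\ref{app} gives the details.

\textbf{Remark}~~In \cite{wai}, $\lambda$ is written $\lambda_{\max}(W-P)$ and is used as the factor by which $W$ contracts vectors of mean zero. That factor is $\|W-P\|$, which is our definition. If one knows only that $W-P$ has spectral radius below one, then $\|W^k-P\|\le c_W\lambda^k$ for some $c_W\ge1$ and some $\lambda<1$. Our proof then applies with $K=M+8c_W/(1-\lambda)^2$ and with $c_W|z^1|$ in place of $|z^1|$.

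\textbf{Extension}~~The number $M$ enters the estimates only as the delay bound in A\ref{a:delay}. Any other delay bound may replace it in $K$, for example $2M$ under random reshuffling. Moreover, the quadratic form of \eqref{eq:problem} is used only to verify Lemma~\ref{lem:geom}. Consider a problem with no dual variables, $L$-smooth components and a $\mu$-strongly convex average. The statements of that lemma then hold for the norm $|z|^2=N^{-1}\sum_i\|\theta_i\|^2$. So the same step size and rate apply to the primal-only method suggested in \cite{wai}.

\textbf{Conclusion}~~The two averages in {\sf PD-DistIAG} can be analyzed as a single delay of length $K=M+8/(1-\lambda)^2$ in a contracting iteration. This shortens the proof of linear convergence, and it gives a bound in which the costs of the samples and of the network add.

\appendix
\section{Proof of Theorem~\ref{thm}}\label{app}

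\paragraph{Notation}
Let $F=M^{-1}\sum_pF_p$, $z^\star=(\theta^\star,w_i^\star)_i$ and $g^\star=F(z^\star)$. The point $z^\star$ is consensual, and \eqref{eq:opt} says that $\Pi g^\star=0$. We measure stacked vectors in the norm
\begin{equation}\label{eq:norm}
|z|^2=\frac1N\sum_{i=1}^N\Big(\|\theta_i\|_H^2+\|w_i-C^{-1}A\bar\theta\|_C^2\Big),
\end{equation}
and write $\langle\cdot,\cdot\rangle$ for its inner product. Lemma~\ref{lem:geom} below shows that, in this norm, $\Pi$ is an orthogonal projection, each $F_p$ is $L$-Lipschitz, and $F$ is $\mu$-strongly monotone on consensual points.

\paragraph{Convergence Analysis}
These properties imply $\mu\le L$, and hence $1-\sigma\le1/(128K)$. It follows that
\[
\sigma\ge\tfrac12(1+\lambda),\qquad \sigma^M\ge1-M(1-\sigma)\ge\tfrac12 .
\]
They also imply that an exact step contracts. For consensual $v$, use $\Pi F(v)=\Pi(F(v)-F(z^\star))$, expand the square, and recall that $\gamma L^2\le\mu$:
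\begin{equation}\label{eq:contract}
|v-\gamma\Pi F(v)-z^\star|^2\le(1-2\gamma\mu+\gamma^2L^2)\,|v-z^\star|^2\le\Big(1-\frac{\gamma\mu}2\Big)^2|v-z^\star|^2 .
\end{equation}

We claim that there is an $R$ such that, for all $t\ge1$,
\begin{equation}\label{eq:claim}
|v^t-z^\star|\le R\sigma^t\qquad\text{and}\qquad|g^{t-1}-g^\star|\le2LR\sigma^{t-1}.
\end{equation}
Choose $R\ge32L|z^1|/\mu$ so large that \eqref{eq:claim} holds for the finitely many $t\le M+1$. Now let $t\ge M+1$, and suppose that \eqref{eq:claim} holds up to time $t$. For $t-M\le\tau\le t$ we have $\sigma^\tau\le2\sigma^t$, so Lemma~\ref{lem:near} below, with $D=2LR$, gives
\begin{equation}\label{eq:near}
|z^\tau-v^t|\le\big(2|z^1|+2\gamma KLR\big)\sigma^\tau\le\Big(\frac{\mu R}{16L}+\frac{\mu R}{16L}\Big)2\sigma^t=\frac{\mu}{4L}R\sigma^t .
\end{equation}
By A\ref{a:delay}, every $\tau_p^t$ lies in this range and is at least $1$. Therefore
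\[
|g^t-F(v^t)|\le\frac1M\sum_{p=1}^M\big|F_p(z^{\tau_p^t})-F_p(v^t)\big|\le\frac\mu4R\sigma^t .
\]
Both halves of \eqref{eq:claim} at time $t+1$ follow, the first by \eqref{eq:mean} and \eqref{eq:contract}:
\begin{align*}
|v^{t+1}-z^\star|&\le\Big(1-\frac{\gamma\mu}2\Big)|v^t-z^\star|+\gamma|g^t-F(v^t)|\le\Big(1-\frac{\gamma\mu}2+\frac{\gamma\mu}4\Big)R\sigma^t=R\sigma^{t+1},\\
|g^t-g^\star|&\le|g^t-F(v^t)|+L|v^t-z^\star|\le2LR\sigma^t .
\end{align*}
This proves the claim. By \eqref{eq:claim}, and by \eqref{eq:near} with $\tau=t$, the vectors
\[
v^t-z^\star=(\bar\theta^t-\theta^\star,\;w_i^t-w_i^\star)_i\qquad\text{and}\qquad z^t-v^t=(\theta_i^t-\bar\theta^t,\;0)_i
\]
are $\cO(\sigma^t)$. All norms in finite dimension are equivalent, so the theorem follows. \hfill\textbf{Q.E.D.}

\subsection{Two Auxiliary Lemmas}
The first lemma gives the properties of the norm \eqref{eq:norm}. The second shows that all recent iterates are close to the current reference point.

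\begin{Lemma}\label{lem:geom}
Under A\ref{a:rank}, the following hold.
\begin{enumerate}
\item[(a)] $\Pi$ is an orthogonal projection, and $|(\cW^k-\Pi)z|\le\lambda^k|z|$ for all $z$ and $k\ge0$.
\item[(b)] $|F_p(z)-F_p(z')|\le L|z-z'|$ for all $z,z'$ and $p$.
\item[(c)] $\langle v-v',F(v)-F(v')\rangle\ge\mu|v-v'|^2$ for all consensual $v,v'$.
\end{enumerate}
\end{Lemma}

\textbf{Proof.} (a) The kernel of the projection $\Pi$ consists of the vectors $(\theta_i,0)_i$ with $\bar\theta=0$. By \eqref{eq:norm}, these are orthogonal to all consensual vectors. The vector $(\cW^k-\Pi)z$ lies in this kernel, so its norm is $N^{-1/2}\|(W^k-P)XH^{1/2}\|_{\rm F}$, where $X$ has rows $\theta_i^\top$ and $\|\cdot\|_{\rm F}$ is the Frobenius norm. This is at most $\lambda^k|z|$, because $W^k-P=(W-P)^k(I-P)$.

(b) Let $|z|_0^2=N^{-1}\sum_i(\|\theta_i\|_H^2+\|w_i\|_C^2)$. In this norm $F_p$ has Lipschitz constant $\|SG_pS^{-1}\|\le L/4$. The triangle inequality, $A^\top C^{-1}A\preceq H$ and Jensen's inequality give
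\[
\big|\,|z|-|z|_0\,\big|\le\|C^{-1}A\bar\theta\|_C\le\|\bar\theta\|_H\le\min\{|z|,|z|_0\}.
\]
So each of the two norms is at most twice the other, and (b) follows.

(c) Write $v-v'=(\theta,w_i)_i$ and $u_i=w_i-C^{-1}A\theta$. Then $F(v)-F(v')=(H\theta+A^\top u_i,\;\beta Cu_i)_i$, whose primal blocks have mean $m=H\theta+A^\top\bar u$. Hence
\begin{align*}
\langle v-v',F(v)-F(v')\rangle
&=\theta^\top Hm+\frac1N\sum_iu_i^\top C\big(\beta Cu_i-C^{-1}Am\big)\\
&=(H\theta-A^\top\bar u)^\top m+\frac\beta N\sum_i\|Cu_i\|^2\\
&=\|H\theta\|^2-\|A^\top\bar u\|^2+\frac\beta N\sum_i\|Cu_i\|^2 .
\end{align*}
Put $\ell=\lambda_{\max}(H)$ and $U=N^{-1}\sum_i\|u_i\|_C^2$. The first term is at least $\mu\|\theta\|_H^2$. Since $\|A^\top C^{-1/2}\|^2\le\ell$, we have $\|A^\top\bar u\|^2\le\ell\|\bar u\|_C^2\le\ell U$. The last term is at least $\beta\lambda_{\min}(C)U=8\ell U$. The total is thus at least $\mu\|\theta\|_H^2+7\ell U\ge\mu|v-v'|^2$. \hfill\textbf{Q.E.D.}

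\begin{Lemma}\label{lem:near}
Let $\frac12(1+\lambda)\le\sigma\le1$ and $t\ge M+1$. If $|g^j-g^\star|\le D\sigma^j$ for $0\le j<t$, then
\[
|z^\tau-v^t|\le\big(2|z^1|+\gamma KD\big)\sigma^\tau\qquad\text{for }t-M\le\tau\le t .
\]
\end{Lemma}

\textbf{Proof.} By \eqref{eq:mean} and $\Pi g^\star=0$,
\[
|v^\tau-v^t|\le\gamma\sum_{j=\tau}^{t-1}|\Pi(g^j-g^\star)|\le\gamma MD\sigma^\tau .
\]
The hypothesis also gives $|g^j-g^{j-1}|\le2D\sigma^{j-1}$ for $1\le j<t$. So \eqref{eq:dev} and Lemma~\ref{lem:geom}(a) yield
\[
|z^\tau-v^\tau|\le\lambda^{\tau-1}|z^1|+2\gamma D\sum_{k=1}^\infty k\lambda^{k-1}\sigma^{\tau-k-1}
=\lambda^{\tau-1}|z^1|+\frac{2\gamma D\sigma^\tau}{(\sigma-\lambda)^2}.
\]
Add the two bounds, and use $\lambda^{\tau-1}\le\sigma^{\tau-1}\le2\sigma^\tau$ and $\sigma-\lambda\ge\frac12(1-\lambda)$. \hfill\textbf{Q.E.D.}

\end{document}
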